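\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Regret}{Regret}

\title{Sharp Polynomial Regret for Regularized Online Allocation\\ with Finitely Many Request Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the shape of a concave regularizer affects the regret of online allocation when requests come from finitely many types. Without a regularizer, the regret is known to be bounded. Suppose that the regularizer has an $\alpha$-H\"older gradient and is uniformly concave of order $q$, and let
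\[
\gamma=\frac{1-\alpha}{2}-\frac{(1+\alpha)^2}{2\,(q+\alpha q-2\alpha)} .
\]
We prove that the optimal worst-case regret is of order $T^\gamma$ if $\gamma>0$ and is bounded otherwise. For strongly concave regularizers, the rate is $T^{1/4}$ without smoothness, and bounded or logarithmic regret can be guaranteed exactly when $\alpha\ge\sqrt5-2$. The lower bound needs only two equally likely types, a known distribution, and constraints that never bind. For $\alpha>0$ and finite $q$, a single instance is hard at every large horizon. A trust-region re-solving algorithm matches the bound with unknown type probabilities, arbitrary budgets and no non-degeneracy condition. We also show that the $\ell_p$-loss with $1<p<2$ forces worst-case regret $\Omega(T^{1-p/2})$, although the $\ell_1$-loss admits bounded regret.
\end{abstract}

\section{Introduction}

In regularized online allocation, a decision maker answers $T$ random requests one at a time under resource constraints. The objective adds to the total reward a concave function of the average consumption, which expresses goals such as fairness or load balancing. Regret $O(\sqrt T)$ is attainable for every Lipschitz concave regularizer \citep{BLM}.

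Without a regularizer, there are two standard settings in which regret is far smaller. In the first, the dual objective is smooth and has second-order growth, and the regret is logarithmic. In the second, there are finitely many request types, and the regret is bounded even for degenerate problems \citep{BW,VB}. \citet{MCTX} carried the first guarantee over to regularized allocation. Besides dual regularity and non-degenerate constraints, they require a Lipschitz condition on the gradient of the regularizer at the optimal consumption, in the non-binding coordinates (their Assumption~5.2). They close by asking whether the degeneracy-free guarantee of \citet{BW} has an analogue for convex allocation.

We study the second setting, to which that guarantee belongs. Can finite support replace dual regularity in the theorem of Ma et al.? If so, how far can the smoothness of the regularizer be lowered? We answer both questions. Degenerate constraints do not affect the worst-case rate. The smoothness of the regularizer does, and the rate changes from bounded to polynomial at an explicit threshold. Table~\ref{tab} lists the main cases.

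\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Regularizer & Lipschitz only & $0<\alpha<\sqrt5-2$ & $\sqrt5-2\le\alpha<1$\\
\midrule
concave & $T^{1/2}$ & $T^{(1-\alpha)/2}$ & $T^{(1-\alpha)/2}$\\
strongly concave & $T^{1/4}$ & $T^{(1-4\alpha-\alpha^2)/4}$ & $O(1)$\\
\bottomrule
\end{tabular}
\caption{Optimal worst-case regret with finitely many types, whose probabilities are bounded below. Here $\alpha$ is the H\"older exponent of the gradient of the regularizer.}\label{tab}
\end{table}

\subsection{Contributions}

\textit{Lower bounds caused by the regularizer.} We construct regularizers for which the hindsight solution follows many short, steep ridges. Late arrivals move this solution farther than the remaining decisions can follow. The resulting $\Omega(T^\gamma)$ bound holds for all online algorithms (Theorem~\ref{thm:lb}). The $\ell_p$-loss gives a simpler example without uniform concavity (Theorem~\ref{thm:lp}).

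\textit{Trust-region re-solving.} We match the lower bound with no logarithmic loss (Theorem~\ref{thm:ub}). For finite $q$, the algorithm re-solves $O(\log T)$ times and limits how far each late solution may move. It does not need the type probabilities, $\alpha$ or $q$.

\textit{Analysis without Lipschitz solutions.} The usual proofs of bounded regret use that optimal solutions are Lipschitz in the type counts, which fails here. We instead extrapolate a change in the forecast, solve at the extrapolated point, and move a fraction of the way toward that solution. The loss is a second difference of the value function, and such differences are small on average.

\subsection{Related Work}

\subsubsection{Linear allocation}
For finitely many types, \citet{JK} obtained bounded regret under non-degeneracy. \citet{AG}, \citet{BW} and \citet{VB} obtained it without that condition. \citet{LWZ} treat unknown probabilities with infrequent re-solving, and \citet{LZ} do so with a first-order method. We take from \citet{VB} the rule of playing the action with the largest planned count, and the coupling used for $q=\infty$. Re-solving more often near the ends of the horizon follows \citet{JK}, \citet{MCTX} and \citet{LWZ}.

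With continuous distributions, the regret is logarithmic in regular cases \citep{Bray} and can be polynomial in irregular ones \citep{BKK,CW,Zhang}. Those rates come from the distribution. In our examples the distribution is a fair coin.

\subsubsection{Non-separable objectives}
\citet{AD} and \citet{BLM} give square-root regret for Lipschitz concave objectives, and the former obtain faster rates for smooth ones. Two works are closest to ours. \citet{BF} give geometric conditions on the offline problem that suffice for bounded loss with finitely many types. \citet{BX} prove bounded regret with finitely many types for all H\"older-mean welfare functions, using local smoothness in one case and piecewise linearity in the other. \citet{YKK} treat the smooth means with unknown distributions. To our knowledge, the published literature does not determine the rate for the regularizers that lie between the smooth and piecewise-linear cases.

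\subsection{Notations}
We write $|\cdot|$ for the $\ell_1$-norm, $e_i$ for a unit vector, and $x^+=\max\{x,0\}$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means that both $a\lesssim b$ and $b\lesssim a$ hold. The dependence of the positive constants $c,C$ is specified in Section~\ref{sec:asm}.

\section{Regularized Allocation with Finitely Many Types}

We use the model of \citet{MCTX}:
\begin{equation}\label{eq:main}
\max_{x_t\in\cX}\ \sum_{t=1}^T f_t(x_t)+T\,r\Big(\frac1T\sum_{t=1}^T b_tx_t\Big)
\quad\text{s.t.}\quad \sum_{t=1}^T b_tx_t\le dT .
\end{equation}
An online algorithm chooses $x_t$ after seeing the first $t$ requests $(f_1,b_1),\dots,(f_t,b_t)$. It may randomize and must satisfy the constraints on every path. Its regret, $\Regret_T$, is the expected optimum of \eqref{eq:main} minus its own expected objective.

\subsection{Assumptions}\label{sec:asm}

\begin{assumption}[Finitely many types]\label{a1}
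The action set $\cX$ is finite and contains $0$, and $d\in\R^m_+$. Requests are i.i.d. They equal $(f^j,b^j)$ with probability $\pi_j\ge\underline\pi>0$ for $j=1,\dots,J$, where $J\ge2$. For all $j$ and $x$, we have $|f^j(x)|\le\bar f$ and $b^jx\in\R^m_+$.
\end{assumption}

Let $\cZ_0$ be the convex hull of the vectors $b^jx$. Let $\cZ$ be the set of points within distance $1$ of $\cZ_0$.

\begin{assumption}[Regularizer of class $(\alpha,q)$]\label{a2}
Here $\alpha\in[0,1)$ and $q\in[2,\infty]$. The function $r$ is concave and $G$-Lipschitz on $\cZ$.
\begin{enumerate}
\item If $\alpha>0$, then $r$ is differentiable and $\|\nabla r(a)-\nabla r(a')\|_\infty\le G|a-a'|^\alpha$ on $\cZ$.
\item If $q<\infty$, then $r\big(\frac{a+a'}2\big)\ge\frac{r(a)+r(a')}2+\mu|a-a'|^q$ on $\cZ_0$, for some $\mu>0$.
\end{enumerate}
\end{assumption}

Thus $\alpha=0$ imposes no smoothness, $q=\infty$ imposes no curvature, and $q=2$ is strong concavity. Throughout,
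\[
p=1+\alpha,\qquad Q=pq-2\alpha\ge2,\qquad \gamma=1-\frac p2-\frac{p^2}{2Q},
\]
with $\gamma=1-p/2$ for $q=\infty$. Constants may depend on $\cX$, the matrices $b^j$, and $\bar f,\underline\pi,G,\mu,\alpha,q$. They do not depend on $T$ or $d$, or in any other way on the rewards, $\pi$ or $r$.

\subsection{The fluid problem}
A \emph{plan} is a vector $y\ge0$ whose entry $y(j,x)$ is the fraction of periods in which type $j$ receives action $x$. Define
\[
(Ay)_j=\sum_xy(j,x),\qquad By=\sum_{j,x}y(j,x)\,b^jx,\qquad \Phi(y)=\sum_{j,x}y(j,x)f^j(x)+r(By).
\]
For $v$ in the probability simplex $S\subset\R^J$, let
\[
P(v)=\{y\ge0:\ Ay=v,\ By\le d\},\qquad V(v)=\max_{y\in P(v)}\Phi(y),\qquad \gap(y)=V(Ay)-\Phi(y).
\]
The action $0$ makes $P(v)$ nonempty. The function $\Phi$ is Lipschitz and $V$ is concave. The optimum of \eqref{eq:main} is at most $TV(v)$, where $v$ is the realized vector of type frequencies.

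\section{Primal Stability}\label{sec:stab}

This section bounds how far a plan must move when the frequencies change. All proofs are in the supplement. The first lemma is a form of the classical proximity argument for linear programs \citep{CGST}.

\begin{lemma}[Exchange]\label{l:ex}
There is a constant $H$, depending only on $A$ and $B$, with the following property. For $y\in P(v)$ and $y'\in P(v')$, there is a vector $g$ such that $y+g\in P(v')$ and $y'-g\in P(v)$, and both lie coordinatewise between $y$ and $y'$. One may require either
\[
\text{\rm(i)}\ \ |g|\le H|v'-v|,\qquad\text{or}\qquad
\text{\rm(ii)}\ \ Bg=B(y'-y)\ \text{ and }\ |g|\le H\big(|v'-v|+|By'-By|\big).
\]
In particular, $V$ is Lipschitz.
\end{lemma}

The next two lemmas offer a choice. A plan can move little and lose value, or keep its gap and move farther.

\begin{lemma}[Short move]\label{l:short}
For $y\in P(v)$ and $v'\in S$, there is $y'\in P(v')$ with
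\[
|y'-y|\le H|v'-v|,\qquad \gap(y')^{1/p}\le\gap(y)^{1/p}+C|v'-v|.
\]
This remains true if a fixed coordinatewise lower bound on plans is added to the definitions of $P$, $V$ and $\gap$, provided that $P(v')$ stays nonempty.
\end{lemma}

\begin{lemma}[Long move]\label{l:long}
Let $q<\infty$ and $M(v,v')=V(\frac{v+v'}2)-\frac{V(v)+V(v')}2$. For $y\in P(v)$ and $v'\in S$, there is $y'\in P(v')$ with $\gap(y')\le\gap(y)$ and
\[
|y'-y|\le H|v'-v|+C_0\Big(\gap(y)+\min\{|v'-v|^p,\,M(v,v')\}\Big)^{1/q}.
\]
\end{lemma}

To interpolate between these moves, put $\bar e_i=e_i-e_J$ and
\[
\Gamma(v,R)=\sum_{i<J}\big[2V(v)-V(v+R\bar e_i)-V(v-R\bar e_i)\big].
\]
A term is $+\infty$ if one of its arguments leaves $S$.

\begin{lemma}[Move within a trust region]\label{l:step}
Let $q<\infty$ and $u,\rho>0$. Let $y\in P(v)$ and $v'\in S$ satisfy $\gap(y)\le u^p$ and $|v'-v|\le u$. Define $\eta>0$ by $\rho=C_0(2u^p\eta^{q-1})^{1/q}$, and let $R=u/\eta$. There is $y'\in P(v')$ with $|y'-y|\le H|v'-v|+\rho$ and
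\[
\gap(y')-\gap(y)\le
\begin{cases}0,&\eta\ge1,\\ Cu\min\{\Gamma(v,R)/R,\ u^\alpha\},&\eta<1.\end{cases}
\]
\end{lemma}

At a particular $v$, the quantity $\Gamma$ can be large. Degenerate constraints, for example, create kinks in $V$. After truncation, its average is small.

\begin{lemma}[Average curvature]\label{l:avg}
For a positive integer $t$ and $R,\Lambda\ge1/t$,
\[
\sum_{v\in S\cap t^{-1}\mathbb Z^J,\ |v-\pi|\le\Lambda}\min\{\Gamma(v,R)/R,\ \Lambda^\alpha\}\ \lesssim\ (t\Lambda)^{J-1}R\,\Lambda^{\alpha-1}.
\]
\end{lemma}

\section{Algorithm Framework}

The algorithms know $T$, $d$, $r$, the list of types and $\underline\pi$. Let $\delta=\underline\pi/(3|\cX|)$. The re-solving times are
\[
t_1=1,\qquad s_k=T-t_k,\qquad n_k=\lceil\delta\min\{t_k,s_k\}\rceil,\qquad t_{k+1}=t_k+n_k .
\]
They end at $t_K=T$, with $K=O(\log T)$. Let $k_0$ be the first index with $t_k\ge T/2$. Let $v_k$ be the vector of type frequencies among the first $t_k$ requests.

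\medskip\noindent\textbf{Algorithm 1 (trust-region re-solving, for $q<\infty$).}
Propose and take action $0$ in period 1. At each time $t_k$, do the following.
\begin{enumerate}
\item If $k\le k_0$, let $y_k$ maximize $\Phi$ over $P(v_k)$. When $k>1$, choose a maximizer closest to $y_{k-1}$.
\item If $k>k_0$, let $y_k$ maximize $\Phi$ over
\[
\big\{y\in P(v_k):\ |y-y_{k-1}|\le H|v_k-v_{k-1}|+\delta n_{k-1}/T\big\}.
\]
This set is nonempty by Lemma~\ref{l:short}.
\item Let $N_k(j,x)$ count the proposals of $x$ to type $j$ so far. For each $j$, choose $x_k(j)$ to maximize $Ty_k(j,x)-N_k(j,x)$.
\item In the next $n_k$ periods, called epoch $k$, propose $x_k(j)$ to each request of type $j$. Take the proposed action if the remaining resources allow it, and take $0$ otherwise.
\end{enumerate}

Without curvature, ordinary re-solving already has the optimal rate.

\medskip\noindent\textbf{Algorithm 2 (frequent re-solving, for $q=\infty$).}
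In period $t$, let $j$ be the current type and $v^t$ the vector of frequencies of the first $t$ types. Let $N^{t-1}$ count the type--action pairs of the earlier periods. Find $y$ maximizing $\Phi$ over $\{y\in P(v^t):Ty\ge N^{t-1}\}$, and choose $x$ maximizing $Ty(j,x)-N^{t-1}(j,x)$. Take $x$ if it is feasible, and take $0$ otherwise.

\section{Regret Analysis}

\subsection{Regret upper bound}

\begin{theorem}[Upper bound]\label{thm:ub}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm 1 (if $q<\infty$) and Algorithm 2 (if $q=\infty$) satisfy
\[
\Regret_T\le C(1+T^\gamma).
\]
\end{theorem}

For Algorithm 1, the trust regions ensure that the final plan $y_K$ is carried out up to $O(1)$ actions in expectation. The regret is then at most $T\,\E\gap(y_K)+O(1)$. Lemmas \ref{l:step} and \ref{l:avg} control the growth of the gap until about $T^{1-p/Q}$ periods remain. Lemma~\ref{l:short} controls it afterwards.

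\subsection{Regret lower bound}\label{sec:lb}

A \emph{coin instance} has $\cX=\{0,1\}$, two resources, $d=(1,1)$, and two types of probability $1/2$ each. Accepting type $j$ uses one unit of resource $j$, and rejection earns nothing. The constraints never restrict a decision. The instance is specified by $r$ and the two acceptance rewards.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $\alpha\in[0,1)$ and $q\in[2,\infty)$ satisfy $\gamma>0$. There are $G,\mu,c,T_0>0$, depending only on $\alpha$ and $q$, such that the following holds. For every $T\ge T_0$, there is a coin instance with rewards $G$ and $0$ that satisfies Assumption~\ref{a2} and on which every online algorithm has
\[
\Regret_T\ge c\,T^\gamma,
\]
even if it knows the distribution. If $\alpha>0$, the same instance works for all $T\ge T_0$.
\end{theorem}

We now describe the regularizer. To a scale $\omega\in(0,1)$, attach the parameters
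\[
\lambda=\omega^{p/Q},\qquad \varepsilon=\omega\lambda,\qquad h=\omega\lambda^\alpha,\qquad L=\lambda/\omega,\qquad \nu=\lceil\lambda^{-\alpha}\rceil .
\]
They satisfy
\begin{equation}\label{eq:par}
\varepsilon\le h\le\omega\le\nu h\le2\omega,\qquad L\ge1,\qquad Lh=\lambda^p,\qquad L(Lh)^{q-1}=\varepsilon^\alpha .
\end{equation}
The last identity follows from $1+p(q-1)=Q+\alpha$. Let $\psi(x)=\int_0^x\min\{1,u^+\}\,du$, which is a smoothed hinge. Put $\theta_i=2\omega+4ih$ and
\[
F_\omega(\theta,w)=\varepsilon^p\sum_{i=0}^{\nu-1}\left[\psi\Big(\frac{\theta-\theta_i-w/L}{\varepsilon}\Big)+\psi\Big(\frac{\theta-\theta_i-2h+w/L}{\varepsilon}\Big)\right].
\]
Let $\Omega=\{10^{-k}:k\ge1\}$ if $\alpha>0$, and $\Omega=\{T^{-1/2}\}$ if $\alpha=0$. The regularizer is
\begin{equation}\label{eq:F}
r(a)=-F\big(a_1-\tfrac12,\ a_2-\tfrac14\big),\qquad F(\theta,w)=\theta^2+\frac{|w|^q}{q}+\sum_{\omega\in\Omega}F_\omega(\theta,w).
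\end{equation}

\begin{lemma}[Regularity]\label{l:reg}
The regularizer \eqref{eq:F} satisfies Assumption~\ref{a2}, with $G$ and $\mu$ depending only on $\alpha$ and $q$.
\end{lemma}

\begin{lemma}[Ridges]\label{l:ridge}
Let $\omega\in\Omega$ satisfy $\varepsilon\le h/4$. Suppose that $x=\theta-\theta_i\in[h/4,h/2]$ for some $0\le i<\nu$. Then $F(\theta,\cdot)$ attains its minimum in $[L(x-\varepsilon),Lx]$, and for all $w\in\R$,
\[
F(\theta,w)-\min F(\theta,\cdot)\ \ge\ 4^{1-q}\varepsilon^\alpha\dist\big(w/L,\ [x-\varepsilon,x]\big).
\]
\end{lemma}

The arrivals determine $\theta$, and the decisions determine $w$. The first hinge of each pair makes the best $w$ rise with slope $L$. The second brings it back, so that the term $|w|^q/q$ stays small. When $\omega\asymp T^{-1/2}$, the last $L^2$ or so arrivals move the best $w$ by about $L^2/T$. This is also about as far as the remaining decisions can move $w$. With constant probability the algorithm therefore misses the ridge, at a cost of order $T\varepsilon^p\asymp T^\gamma$.

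\section{Applications}

\subsection{Strongly concave regularizers}
For $q=2$ we have $\gamma=(1-4\alpha-\alpha^2)/4$. Theorems \ref{thm:ub} and \ref{thm:lb} give the following dichotomy.

\begin{corollary}
Consider finitely many types and strongly concave regularizers with $\alpha$-H\"older gradient. If $\alpha\ge\sqrt5-2$, Algorithm 1 has bounded regret, uniformly over budgets. If $0<\alpha<\sqrt5-2$, there is a fixed instance whose optimal regret is $\Theta(T^{(1-4\alpha-\alpha^2)/4})$.
\end{corollary}

\begin{remark}
The instances of Theorem~\ref{thm:lb} satisfy the boundedness, conditioning and strict complementarity conditions of \citet{MCTX}, namely their Assumptions 1, 2, 3.2 and 5.1. They do not satisfy the dual growth and smoothness conditions, so they do not contradict that paper. They show that its $O(\log T)$ guarantee does not extend to finite types with a general Lipschitz concave regularizer, even one that is strongly concave and continuously differentiable.
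\end{remark}

\subsection{Norm losses}
A natural regularizer is the distance from a target consumption. It also gives the lower bound for $q=\infty$.

\begin{theorem}[$\ell_p$-loss]\label{thm:lp}
Let $1<p<2$, $\beta\ge0$ and $r(a)=-\|a-(\frac12,-\beta)\|_p$. Consider the coin instance with rewards $1$ and $1-T^{-p/2}$. For all large $T$, every online algorithm has $\Regret_T\ge cT^{1-p/2}$, where $c=c(p,\beta)>0$. The same bound holds with $p=1$ for the regularizer $r(a)=-|a_1-\frac12-a_2/\sqrt T|$ and rewards $1$ and $0$.
\end{theorem}

For $\beta=2$, the target lies outside $\cZ$, and the $\ell_p$-loss is of class $(p-1,\infty)$. The second regularizer is of class $(0,\infty)$. Hence Theorem~\ref{thm:ub} is also tight for $q=\infty$.

\begin{remark}
For a fixed piecewise-linear $r$, the fluid problem is a linear program. Its optimal solutions are Lipschitz in the right-hand side, uniformly in the rewards \citep{CGST}. Using this in place of Lemma~\ref{l:short} in the analysis of Algorithm 2 recovers the known argument for bounded regret. So the $\ell_1$-loss has bounded worst-case regret, while the exponent in Theorem~\ref{thm:lp} tends to $1/2$ as $p\downarrow1$.
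\end{remark}

\section{Discussion}
We have determined the worst-case regret exponent for every class $(\alpha,q)$. When $\alpha=0$ or $q=\infty$, our hard instance depends on the horizon. By taking $\alpha$ small or $q$ large in Theorem~\ref{thm:lb}, fixed instances come arbitrarily close to those exponents too. Our upper bound assumes nonnegative consumption, and we have not optimized its dependence on the number of types or resources. We also do not know whether Algorithm 2, which has no trust region, attains the rate $T^\gamma$ for finite $q$.

\newpage
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proofs of Main Results}

\subsection{Proof of Lemma \ref{l:ex}}
A nonzero vector of a subspace is \emph{elementary} if its support is minimal. Up to scaling, there are finitely many elementary vectors. Every vector of the subspace is a sum of elementary vectors, each of whose nonzero entries has the same sign as the corresponding entry of the sum \citep{Rock}.

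Apply this to the subspace $\{(w,Aw,Bw)\}$ and its vector with $w=y'-y$. For (i), let $g$ be the sum of the components $w$ with $Aw\ne0$. For (ii), sum those with $(Aw,Bw)\ne0$. In both cases $Ag=v'-v$, and in the second case $Bg=B(y'-y)$.

Because the signs agree, $y+g$ and $y'-g$ lie between $y$ and $y'$, and their images under $B$ lie between $By$ and $By'$. Hence both plans are feasible. The $\ell_1$-norms also add over components. It therefore suffices to choose $H$ so that $|w|\le H|Aw|$ for elementary vectors with $Aw\ne0$, and $|w|\le H|Bw|$ for those with $Bw\ne0$.

Taking $y$ optimal in (i) gives $V(v')\ge V(v)-C|v'-v|$, so $V$ is Lipschitz. \qed

\subsection{Proof of Lemma \ref{l:short}}
Let $y^*$ be optimal in $P(v')$. Apply Lemma~\ref{l:ex}(i) to $y$ and $y^*$, and put $y'=y+g$ and $\tilde y=y^*-g\in P(v)$. If $p=1$, the claim follows because $\Phi$ and $V$ are Lipschitz.

Let $p>1$. Take $y^\circ$ optimal in $P(v)$ and define
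\[
D(a)=r(By^\circ)+\langle\nabla r(By^\circ),a-By^\circ\rangle-r(a)\ge0,\qquad a\in\cZ .
\]
First-order optimality of $y^\circ$ gives $D(Bw)\le\gap(w)$ for all $w\in P(v)$. For $a\in\cZ_0$, let $\chi=\|\nabla D(a)\|_\infty\le2G$ and $\tau=(\chi/2G)^{1/\alpha}\le1$. A step of length $\tau$ along the steepest coordinate stays in $\cZ$, so
\[
0\le D(a)-\chi\tau+G\tau^p=D(a)-\chi\tau/2 .
\]
Thus $\chi\lesssim D(a)^{\alpha/p}$. It follows that $\|\nabla\Phi(w)-\nabla\Phi(y^\circ)\|_\infty\lesssim\gap(w)^{\alpha/p}$ for $w\in P(v)$. Using concavity at $\tilde y$ and smoothness at $y$, we get
\begin{align*}
\gap(y')=\Phi(\tilde y+g)-\Phi(y+g)
&\le\Phi(\tilde y)-\Phi(y)+\langle\nabla\Phi(\tilde y)-\nabla\Phi(y),g\rangle+C|g|^p\\
&\le\gap(y)-\gap(\tilde y)+C|g|\big(\gap(y)^{\alpha/p}+\gap(\tilde y)^{\alpha/p}\big)+C|g|^p .
\end{align*}
By Young's inequality, $C|g|\gap(\tilde y)^{\alpha/p}-\gap(\tilde y)\le C'|g|^p$. Also $(a+b)^p\ge a^p+\frac12(a^\alpha b+b^p)$ for $a,b\ge0$. Together these give $\gap(y')\le(\gap(y)^{1/p}+C''|g|)^p$.

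The plans produced by Lemma~\ref{l:ex} lie between its two input plans. They therefore respect any common lower bound, and the proof applies unchanged with such a bound. \qed

\subsection{Proof of Lemma \ref{l:long}}
Let $y^*$ be optimal in $P(v')$. Apply Lemma~\ref{l:ex}(ii) to $y$ and $y^*$, and put $y'=y+g$. Then $By'=By^*$ and $B(y^*-g)=By$. The regularizer cancels in both differences below, so
\[
\gap(y')=\Phi(y^*)-\Phi(y+g)=\Phi(y^*-g)-\Phi(y)\le\gap(y).
\]

It remains to bound $|By-By^*|$ in two ways. Uniform concavity at the plan $(y+y^*)/2\in P(\frac{v+v'}2)$ gives
\[
\mu|By-By^*|^q\le\tfrac12\gap(y)+M(v,v').
\]
Next let $y''\in P(v')$ be the plan from Lemma~\ref{l:short}. Uniform concavity at $(y''+y^*)/2$ gives
\[
\mu|By''-By^*|^q\le\tfrac12\gap(y'')\lesssim\gap(y)+|v'-v|^p .
\]
Finally, $|By-By''|\lesssim|v'-v|\lesssim|v'-v|^{p/q}$, because $|v'-v|\le2$. The bound on $|g|$ in Lemma~\ref{l:ex}(ii) completes the proof. \qed

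\subsection{Proof of Lemma \ref{l:step}}
If $\eta\ge1$, then $C_0(2u^p)^{1/q}\le\rho$, and Lemma~\ref{l:long} gives the claim.

Let $\eta<1$ and $\Gamma=\Gamma(v,R)$. If $\Gamma/R\ge u^\alpha$, use Lemma~\ref{l:short}. Since $\gap(y)\le u^p$, it raises the gap by at most $Cu^p$.

In the remaining case, $\Gamma<Ru^\alpha=u^p/\eta$. The point $v''=v+(v'-v)/\eta$ is within distance $R$ of $v$. It thus lies in the convex hull of the points $v\pm R\bar e_i$, all of which are in $S$. Let $\ell$ be an affine majorant of $V$ with $\ell(v)=V(v)$. The function $\ell-V$ is convex and nonnegative, and its values at the points $v\pm R\bar e_i$ sum to $\Gamma$. Hence $(\ell-V)(v'')\le\Gamma$ and $M(v,v'')\le\Gamma$.

Lemma~\ref{l:long} now gives $y''\in P(v'')$ with $\gap(y'')\le\gap(y)$ and
\[
|y''-y|\le H|v'-v|/\eta+C_0(2u^p/\eta)^{1/q}.
\]
The plan $y'=(1-\eta)y+\eta y''$ lies in $P(v')$ and satisfies $|y'-y|\le H|v'-v|+\rho$. By concavity of $\Phi$,
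\[
\gap(y')-\gap(y)\le V(v')-(1-\eta)V(v)-\eta V(v'')\le\eta(\ell-V)(v'')\le u\Gamma/R .\qquad\qed
\]

\subsection{Proof of Lemma \ref{l:avg}}
It suffices to treat one term $i$ of $\Gamma$. The lattice points in the sum lie on $O((t\Lambda)^{J-2})$ lines $v(x)=v_0+x\bar e_i$, with spacing $1/t$ in $x$. Fix one line and let $I=\{x:v(x)\in S,\ |v(x)-\pi|\le\Lambda\}$. We claim that $O(1)$ points cut $I$ into open intervals, on each of which the slope of $V(v(x))$ varies by $O(\Lambda^\alpha)$.

For $\alpha=0$, this holds because $V$ is Lipschitz. For $\alpha>0$, write $P(v(x))$ in standard form with slack variables. The coordinates of each basic solution are affine in $x$. Cut $I$ at the zeros of those coordinates that do not vanish identically. On each resulting interval, the set of primal feasible bases is constant. Dual feasibility of a basis does not depend on $x$. Hence the maximum of \emph{any} linear function over $P(v(x))$ is affine in $x$ on that interval.

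Fix $x_0$ in such an interval and an optimal $y^\circ\in P(v(x_0))$. The function
\[
\ell_{x_0}(x)=\Phi(y^\circ)+\max_{y\in P(v(x))}\langle\nabla\Phi(y^\circ),y-y^\circ\rangle
\]
is affine on the interval and is at least $V(v(x))$. Apply Lemma~\ref{l:ex}(i) to $y^\circ$ and a maximizer $y$. Since $y-g\in P(v(x_0))$, optimality gives $\langle\nabla\Phi(y^\circ),y-g-y^\circ\rangle\le0$. Therefore
\[
\ell_{x_0}(x)\le\Phi(y^\circ)+\langle\nabla\Phi(y^\circ),g\rangle\le\Phi(y^\circ+g)+C|g|^p\le V(v(x))+C|x-x_0|^p .
\]
So $V(v(\cdot))$ is differentiable at $x_0$, with slope $\ell'_{x_0}$. Add the inequalities for the pairs $(x_0,x_1)$ and $(x_1,x_0)$. This gives $|\ell'_{x_0}-\ell'_{x_1}|\lesssim|x_1-x_0|^\alpha$ and proves the claim.

There are $O(tR)$ lattice points within $R$ of a cut or an end of $I$, and each contributes at most $\Lambda^\alpha$. At any other point $x$, the second difference divided by $R$ is at most the decrease in slope across $(x-R,x+R)$. These windows cover each point $O(tR)$ times, so the decreases sum to $O(tR\Lambda^\alpha)$. Multiplying by the number of lines proves the lemma. \qed

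\subsection{Proof of Theorem \ref{thm:ub} for $q<\infty$}

\noindent\textit{Step 1: movement of the forecast.}
Let $\omega=T^{-1/2}$, $\sigma_k=s_k/T$ and $\varepsilon_k=\sqrt{s_k}/T=\omega\sqrt{\sigma_k}$. For $k_0\le k<K$, let $\xi_k$ be the vector of type counts in epoch $k$ minus $n_k\pi$, and let $\Xi_k=\sum_{l=k}^{K-1}|\xi_l|$. Let $Z_k$ be the least positive integer such that
\[
\Xi_k\le Z_k\sqrt{s_k}\quad\text{and}\quad|v_k-\pi|\le Z_k\omega .
\]
For $l\ge k$, we have $v_{l+1}-v_l=(\xi_l-n_l(v_l-\pi))/t_{l+1}$ and $|v_l-\pi|\le|v_k-\pi|+2\Xi_k/T$. Since $s_k\le T/2$,
\begin{equation}\label{eq:U}
\sum_{l=k}^{K-1}|v_{l+1}-v_l|\le\frac{4\Xi_k+2s_k|v_k-\pi|}{T}\le u_k:=6Z_k\varepsilon_k .
\end{equation}
Put $u_K=0$.

Since $s_{l+1}\le(1-\delta)s_l$, we have $\sum_{l\ge k}\sqrt{n_l}\lesssim\sqrt{s_k}$. Hoeffding's inequality and the triangle inequality for the sub-Gaussian norm give $\PP(\Xi_k>z\sqrt{s_k})\lesssim e^{-cz^2}$. We also have
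\[
\PP(v_k=v)\lesssim T^{-(J-1)/2}e^{-cT|v-\pi|^2}.
\]
When all coordinates of $v$ are at least $\underline\pi/2$, this follows from Stirling's formula and Pinsker's inequality. Otherwise $|v-\pi|\ge\underline\pi/2$, and the bound $\PP(v_k=v)\le e^{-t_k|v-\pi|^2/2}$ suffices. As $\Xi_k$ is independent of $v_k$, we conclude that
\begin{equation}\label{eq:joint}
\PP(v_k=v,\ Z_k=z)\lesssim T^{-(J-1)/2}e^{-cz^2}\mathbf 1\{|v-\pi|\le z\omega\},
\qquad \PP(Z_k\ge z)\lesssim e^{-cz^2}.
\end{equation}

\medskip\noindent\textit{Step 2: the final gap.}
Let $\Delta_k=\gap(y_k)$, so that $\Delta_{k_0}=0$. On the event $\{Z_k=z,\ \Delta_k\le u_k^p\}$, apply Lemma~\ref{l:step} with $u=6z\varepsilon_k$ and $\rho=\delta n_k/T\ge\delta^2\sigma_k$. The resulting plan is feasible for the program that defines $y_{k+1}$. The numbers $\eta$ and $R$ are determined by $k$ and $z$, and
\[
R\lesssim z^3\varepsilon_k\big(\varepsilon_k^p/\sigma_k^q\big)^{1/(q-1)} .
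\]
If $\eta\ge1$, the gap does not increase. Otherwise $R\ge u\ge1/t_k$, and Lemma~\ref{l:avg} applies with $t=t_k$ and $\Lambda=6z\omega\ge u$. Summing over $v$ and $z$ with \eqref{eq:joint} gives
\begin{equation}\label{eq:inc}
\E\big[(\Delta_{k+1}-\Delta_k)^+\mathbf 1\{\Delta_k\le u_k^p\}\big]
\lesssim\varepsilon_k^2\,\omega^{\alpha-1}\big(\varepsilon_k^p/\sigma_k^q\big)^{\frac1{q-1}}
=\omega^p\big(\omega^p\sigma_k^{p/2-1}\big)^{\frac1{q-1}} .
\end{equation}

Let $\sigma_*=\omega^{2p/Q}$, and let $k_*$ be the first $k\ge k_0$ with $\sigma_k\le\sigma_*$. Let $\kappa$ be the first $k\ge k_0$ for which $\Delta_k>u_k^p$ or $k=k_*$. We use $\kappa$ only pathwise, so it need not be a stopping time. On every path,
\[
\Delta_\kappa\le\sum_{k_0\le k<k_*}(\Delta_{k+1}-\Delta_k)^+\mathbf 1\{\Delta_k\le u_k^p\}.
\]
The $\sigma_k$ decrease geometrically and $p<2$. Using \eqref{eq:inc} and $\omega^p=\sigma_*^{Q/2}$, we obtain
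\[
\E\Delta_\kappa\lesssim\omega^p\big(\omega^p\sigma_*^{p/2-1}\big)^{\frac1{q-1}}=\omega^p\sigma_*^{p/2}.
\]

The plan from Lemma~\ref{l:short} always lies in the trust region. By \eqref{eq:U}, this gives $\Delta_K^{1/p}\le\Delta_\kappa^{1/p}+Cu_\kappa$. Either $u_\kappa^p<\Delta_\kappa$ or $\kappa=k_*$, so $\Delta_K\lesssim\Delta_\kappa+u_{k_*}^p$. Since $\E u_{k_*}^p\lesssim\omega^p\sigma_*^{p/2}$,
\begin{equation}\label{eq:gap}
T\,\E\Delta_K\lesssim T\omega^{p+p^2/Q}=T^\gamma .
\end{equation}

\medskip\noindent\textit{Step 3: the proposals follow the final plan.}
We show that $\E|N_K-Ty_K|\lesssim1$. Both vectors have total mass $T$, so it suffices to bound the positive part of $e=N_K(j,x)-Ty_K(j,x)$ for each $(j,x)$.

If $x$ is not chosen for $j$ in any epoch, then $e\le1$. Otherwise let $k<K$ be the last epoch with $x_k(j)=x$. The entries $Ty_k(j,\cdot)-N_k(j,\cdot)$ sum to $s_k(v_k)_j$. The largest of them is therefore at least $s_k(3\delta-|v_k-\pi|)$. Also $N_K(j,x)\le N_k(j,x)+\delta s_k+1$. Finally, $|y_K-y_k|\le\delta s_k/T+W_k$, where
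\[
W_k=Hu_k\quad(k\ge k_0),\qquad W_k=Hu_{k_0}+C\sum_{l=k}^{k_0-1}|v_{l+1}-v_l|^{1/q}\quad(k<k_0).
\]
Here we used the trust regions, \eqref{eq:U}, and Lemma~\ref{l:long} with zero gap. Combining these facts,
\[
e\le1+s_k|v_k-\pi|+TW_k-\delta s_k .
\]

If $k\ge k_0$, this is at most $1+(CZ_k\sqrt{s_k}-\delta s_k)^+$. By \eqref{eq:joint}, the positive part has expectation $O(e^{-cs_k})$. These expectations have a bounded sum over $k$.

If $k<k_0$, then $s_k>T/2$, so $e\le1$ unless $|v_k-\pi|+W_k>\delta/2$. The times $t_l$ grow geometrically up to $k_0$, and $|v_l-\pi|$ is sub-Gaussian at scale $t_l^{-1/2}$. By Minkowski's inequality, $|v_k-\pi|+W_k$ has $L^{4q}$-norm $O(t_k^{-1/(2q)})$. The exceptional event thus has probability $O(t_k^{-2})$. On that event, $e\le N_K(j,x)\le t_{k+1}\le2t_k$. These contributions also have a bounded sum over $k$. Hence $\E e^+\lesssim1$.

\medskip\noindent\textit{Step 4: the constraints.}
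When resource $i$ first blocks a proposal, the total proposed consumption of $i$ already exceeds $d_iT$. Each later proposal blocked by $i$ adds at least the smallest positive entry of $B$ to this total. Since $By_K\le d$, the number of blocked proposals is $O(1+|N_K-Ty_K|)$. The algorithm therefore earns at least $T\Phi(y_K)-C(1+|N_K-Ty_K|)$. The hindsight optimum is at most $T\Phi(y_K)+T\Delta_K$. Step 3 and \eqref{eq:gap} complete the proof. \qed

\subsection{Proof of Theorem \ref{thm:ub} for $q=\infty$}
We use the coupling of \citet{VB}. Let
\[
O_t=T\max\{\Phi(y):\ y\in P(v^T),\ Ty\ge N^t\}.
\]
Then $O_0$ is at least the hindsight optimum, and $O_T$ is the algorithm's objective.

We always have $O_{t-1}-O_t\lesssim1$. To see this, take a maximizer $y$ for $O_{t-1}$. In the residual $Ty-N^{t-1}$, reassign one unit of the current type to the action taken. That action is feasible, and consumption is nonnegative. Each constraint can therefore be restored by moving $O(1)$ of the other residual mass to action $0$.

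Let $s=T-t$ and consider the event
\[
\mathcal E_t=\big\{\delta s\ge1,\ \ |v^t-\pi|\le\delta,\ \ HT|v^T-v^t|\le\delta s\big\}.
\]
The vector $T(v^T-v^t)$ equals the centered counts of the last $s$ types minus $s(v^t-\pi)$. Its norm is thus sub-Gaussian at scale $\sqrt s+s/\sqrt t$, and $\PP(\mathcal E_t^c)\lesssim e^{-c\min\{s,t\}}$.

On $\mathcal E_t$, the plan $y$ and action $x$ of period $t$ satisfy $Ty(j,x)-N^{t-1}(j,x)\ge2\delta s\ge1$. In particular, $x$ is feasible. Apply Lemma~\ref{l:short} with the lower bound $N^{t-1}/T$. It gives a plan $y'$, feasible for $O_{t-1}$, with
\[
Ty'(j,x)-N^{t-1}(j,x)\ge\delta s,\qquad T\Phi(y')\ge O_{t-1}-CT|v^T-v^t|^p .
\]
Mix $y'$, with weight $1/(\delta s)$, into a maximizer for $O_{t-1}$. The mixture is feasible for $O_t$, so concavity gives $O_{t-1}-O_t\lesssim T|v^T-v^t|^p/s$. Therefore
\[
\Regret_T\lesssim1+\sum_{t=1}^{T-1}\Big(T^{1-p}(T-t)^{p/2-1}+t^{-p/2}\Big)\lesssim T^{1-p/2}.\qquad\qed
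\]

\subsection{Proof of Lemma \ref{l:reg}}
Each $F_\omega$ is convex. By Clarkson's inequality, the midpoint gap of $\theta^2+|w|^q/q$ is at least $|\theta-\theta'|^2/4+|w-w'|^q/(q2^q)$. This gives uniform concavity of $r$ on the bounded set $\cZ_0$. The gradient of $\theta^2+|w|^q/q$ is bounded and Lipschitz on bounded sets.

Write $F_\omega(\theta,w)=\varphi(\theta-w/L)+\varphi(\theta-2h+w/L)$. The function $\varphi'$ is a staircase with $\nu$ linear ramps of width $\varepsilon$ and height $\varepsilon^\alpha$, spaced $4h$ apart. Thus $0\le\varphi'\le\nu\varepsilon^\alpha\le2\omega^\alpha$. Since $F_\omega(0,0)=0$ and $L\ge1$, the sum over $\Omega$ converges and has a bounded Lipschitz constant. This settles the case $\alpha=0$.

Let $\alpha>0$. An interval of length $D\le h$ meets at most one ramp, and a longer one meets at most $3D/h$ ramps. As $\varepsilon^\alpha/h=\omega^{\alpha-1}$,
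\[
|\varphi'(x+D)-\varphi'(x)|\lesssim\min\{D\varepsilon^{\alpha-1},\varepsilon^\alpha\}+\min\{D\omega^{\alpha-1},\omega^\alpha\}.
\]
Both $\varepsilon$ and $\omega$ run through geometric sequences, and $0<\alpha<1$. Splitting each sequence at $D$ shows that each minimum sums to $O(D^\alpha)$ over $\Omega$. Hence $\nabla r$ is $\alpha$-H\"older on $\cZ$. \qed

\subsection{Proof of Lemma \ref{l:ridge}}
Let $0\le w\le Lh$, and note that $2\omega\le\theta\le10\omega$. A pair of hinges contributes nothing to $\partial_wF$ if both numerators are at most $0$. It also contributes nothing if both are at least the $\varepsilon$ of that scale, since the two slopes then cancel. We check every pair except pair $i$ of scale $\omega$. Primes denote the parameters of another scale.
\begin{itemize}
\item At scale $\omega$, later pairs have negative numerators. Earlier pairs have numerators at least $2h\ge\varepsilon$.
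\item If $\omega'\ge10\omega$, then $\theta\le\omega'$ and $w\le Lh\le L'h'$ by \eqref{eq:par}. All numerators are negative.
\item If $\omega'\le\omega/10$, then $L'\ge L$, so $\theta\pm w/L'\ge2\omega-h\ge10\omega'$. Every $\theta'_{i'}$ is at most $10\omega'-4h'$. All numerators are therefore at least $2h'\ge\varepsilon'$.
\end{itemize}
The second hinge of pair $i$ has numerator $x-2h+w/L<0$. By the last identity in \eqref{eq:par},
\[
L\,\partial_wF(\theta,w)=\varepsilon^\alpha\left[\Big(\frac{w}{Lh}\Big)^{q-1}-\psi'\Big(\frac{x-w/L}{\varepsilon}\Big)\right].
\]
At $w=Lx$, this is at least $4^{1-q}\varepsilon^\alpha$. At $w=L(x-\varepsilon)\ge0$, it is at most $(2^{1-q}-1)\varepsilon^\alpha\le-\varepsilon^\alpha/2$. Convexity of $F(\theta,\cdot)$ on $\R$ gives both claims. \qed

\subsection{Proof of Theorem \ref{thm:lb}}
Use the regularizer \eqref{eq:F}, with $G$ from Lemma~\ref{l:reg}. Let $T(\frac12+\theta)$ be the number of type-1 arrivals. Let $T(\frac14+w)$ be the number of type-2 requests that the algorithm accepts. Since $r$ is $G$-Lipschitz, accepting a type-1 request never lowers the objective. So the algorithm earns at most $GT(\frac12+\theta)-TF(\theta,w)$.

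Suppose that $|\theta|\le1/8$ and that $F(\theta,\cdot)$ has a minimizer in $[0,1/8]$. That minimizer is attainable in hindsight, up to rounding one acceptance. The regret on such a path is at least
\begin{equation}\label{eq:path}
T\big(F(\theta,w)-\min F(\theta,\cdot)\big)-G .
\end{equation}
On every other path, the regret is nonnegative.

Choose $\omega\in\Omega$ with $1/100<T\omega^2\le1$, and let $s=\lfloor TL\varepsilon\rfloor=\lfloor T\lambda^2\rfloor$. As $T\to\infty$, we have $s\to\infty$, $s/T\to0$, $\varepsilon/h\to0$ and $Lh\to0$. For large $T$,
\[
\sqrt s/10\le T\varepsilon\le2\sqrt s .
\]
Write $\theta=\hat\theta+\zeta$, where $T\hat\theta$ and $T\zeta$ are the centered type-1 counts in the first $T-s$ and the last $s$ periods.

Let $\mathcal E$ be the event that $\hat\theta-\theta_i\in[h/3,5h/12]$ for some $0\le i<\nu$. Since $Th\to\infty$, these disjoint intervals contain at least $c\nu Th\ge c'\sqrt T$ possible values of $\hat\theta$. All these values lie within $10/\sqrt T$ of zero. By Stirling's formula, each has probability at least $c/\sqrt T$. Hence $\PP(\mathcal E)\ge c$.

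Condition on the arrivals and decisions of the first $T-s$ periods, and suppose that $\mathcal E$ holds with index $i$. Since $s/(TL)\le\varepsilon$, the final value of $w/L$ must lie in an interval $[a,a+\varepsilon]$ that is now determined. Put $x=\theta-\theta_i$. Whatever the remaining decisions are,
\[
\dist\big(w/L,[x-\varepsilon,x]\big)\ge\varepsilon\quad\text{unless}\quad x\in(a-\varepsilon,a+3\varepsilon).
\]
The exception confines $T\zeta$ to a given interval of length $4T\varepsilon\le8\sqrt s$. The variable $T\zeta$ is a centered binomial with variance $s/4$, independent of the past. By the central limit theorem, it lies in $[-5\sqrt s,5\sqrt s]$ and outside that interval with probability at least $c$. This holds uniformly in the position of the interval.

On this event, $|\zeta|\le50\varepsilon\le h/12$ for large $T$, so $x\in[h/4,h/2]$. Lemma~\ref{l:ridge} applies, and \eqref{eq:path} is at least $4^{1-q}T\varepsilon^p-G$. Since $T\varepsilon^p\asymp T^\gamma$ and $\gamma>0$, the theorem follows. For $\alpha>0$, the instance does not depend on $T$. \qed

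\subsection{Proof of Theorem \ref{thm:lp}}
Define $\theta$ as above, and let $\xi=\sqrt T\theta$. Let $T(w-\beta)$ be the number of accepted type-2 requests. As before, accepting type 1 never lowers the objective. With all type-1 requests accepted, the objective is $-TF(\theta,w)$ plus a term that does not depend on the decisions, where
\[
F(\theta,w)=(|\theta|^p+w^p)^{1/p}-(1-T^{-p/2})w .
\]
This function is convex in $w$. Uniformly for bounded $\xi$ and for $w$ in compact subsets of $(0,\infty)$,
\[
T^{p/2}F(\xi/\sqrt T,w)\longrightarrow\bar F(\xi,w)=\frac{|\xi|^p}{p\,w^{p-1}}+w .
\]
For $\xi>0$, the function $\bar F(\xi,\cdot)$ has the unique minimizer $w^*=(1-1/p)^{1/p}\xi$.

Condition on the history up to the time when $\lfloor T/10\rfloor$ periods remain. The final $w$ is then confined to an interval of length at most $0.1$. One of the points $\beta+0.1$ and $\beta+0.4$ is at distance at least $0.1$ from this interval. With probability at least $c$, the centered type-1 count so far has absolute value at most $\sqrt T$. Given such a history, the central limit theorem shows that $\xi>0$ and $w^*$ is within $0.01$ of that point, with probability at least $c$.

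On this event, $|w-w^*|\ge0.09$. By compactness, $\bar F(\xi,w^*\pm0.05)-\bar F(\xi,w^*)\ge c$. Uniform convergence and convexity then give $F(\theta,w)-F(\theta,w^*)\ge cT^{-p/2}$ for large $T$. Since $0<w^*-\beta\le0.41$, the value $w^*$ is attainable in hindsight, at a rounding cost of $O(1)$. The regret is nonnegative on all other paths, so $\Regret_T\ge cT^{1-p/2}$.

For the second regularizer, take $\beta=0$. Then $\sqrt T\,F(\xi/\sqrt T,w)=|\xi-w|$ exactly, and the same argument applies with $w^*=\xi$. \qed

\end{document}
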